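# Max-Margin Classification of Gaussian Mixtures: Stronger Signals, Fewer Support Vectors and Larger Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving two Gaussian classes apart makes them easier to distinguish. One therefore expects the hard-margin SVM to use fewer support vectors and to make fewer errors. We examine both expectations for mixtures with means $\pm\eta$ and covariance $\Sigma$.

The first is correct. For isotropic noise, the number of support vectors is stochastically decreasing in the signal strength at every sample size $n$ and dimension $p\ge n$. For arbitrary $\Sigma$ and $\eta$, its fourth root is within $O(\log n)$ of an explicit quantity that decreases with the signal.

The second expectation is false, and one large eigenvalue suffices to break it. We also construct mixtures whose limiting SVM error is a periodic function of the logarithm of the signal strength. For these mixtures an arbitrarily small relative increase of the signal can take the SVM from nearly perfect accuracy to nearly chance. In contrast, min-norm interpolation and ridge regression never lose consistency when the signal grows.

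## 1 Introduction

### 1.1 Motivation

Much of what is known about overparameterized max-margin classifiers comes from regimes in which every training point is a support vector. The SVM then equals the min-norm least-squares (LS) interpolator, which has a closed form [1, 11, 18]. Wang and Thrampoulidis [24] developed this approach for Gaussian mixtures. They found a feature specific to mixtures: their condition for equality bounds the signal strength from *above*, and in their experiments support vectors disappear as the signal grows.

In Section 5 of their paper they offer the intuition that a weaker signal should mean both more support vectors and a larger error. Their Figures 1 and 3 agree with this. Their theory cannot test it, since it ceases to apply to the SVM once the first support vector is lost. We ask: *If the class means move apart while everything else stays fixed, must the number of support vectors decrease? Must the error?*

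### 1.2 Contributions and novelty

*(i) Exact monotonicity (Section 3).* For isotropic noise, the number of support vectors is stochastically decreasing in the signal strength. No limit is taken.

*(ii) The count for every mixture (Section 3).* We determine the number of support vectors for all $\Sigma\succ0$, $\eta$ and $p\ge n$, with universal constants. The relative error vanishes whenever the predicted count is much larger than $\log^4n$. The prediction decreases with the signal.

*(iii) A stronger signal can hurt (Section 4).* For a family in the bi-level ensemble of [24], the normalized margin of the SVM is a weighted average of those of LS and of the averaging estimator. The weight on LS is the fraction of support vectors, so losing support vectors can increase the error. With more levels, the error oscillates indefinitely between values close to $0$ and close to $1/2$.

*(iv) Least squares does not collapse (Section 5).* If LS, ridge or averaging is consistent at one signal strength, it is consistent at every larger one.

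The closest earlier results give conditions for all points to be support vectors [5, 24], risk bounds that improve with the signal [5, 8, 10], or formulas in the proportional regime $p\asymp n$ [12, 13, 14]. Section 7 compares them with ours.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_\Sigma^2=w^T\Sigma w$, and $t_\pm=\max(\pm t,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Q=1-\Phi$. The probability simplex in $\mathbb R^n$ is $\Delta$, and $\Pi=I-\mathbf 1\mathbf 1^T/n$. The constants $C,C_i$ and those in $O(\cdot),\lesssim,\asymp$ are universal.

## 2 Learning Model

### 2.1 Data model

We observe $n$ independent pairs $(x_i,y_i)$ with $y_i\in\{\pm1\}$ and $x_i\mid y_i\sim\mathcal N(y_i\eta,\Sigma)$. Throughout, $p\ge n\ge2$ and $\Sigma\succ0$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$, and $\beta_i$ are the coordinates of $\eta$ in a corresponding eigenbasis.

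Our classifiers depend only on $z_i=y_ix_i\sim\mathcal N(\eta,\Sigma)$. Let $Z$ have rows $z_i^T$, and let $\bar z$ be their mean. *Signal strength $c$* means that $\eta$ is replaced by $c\eta$. This multiplies the signal-to-noise ratio $\|\eta\|^4/\|\eta\|_\Sigma^2$ of [24] by $c^2$.

### 2.2 Training algorithms

The SVM solution $\hat\eta_{\rm SVM}$ minimizes $\|w\|$ subject to $Zw\ge\mathbf 1$. By duality it equals $u/\|u\|^2$, where
$$u=Z^T\alpha,\qquad \alpha=\arg\min_{\alpha'\in\Delta}\|Z^T\alpha'\|.\tag{1}$$
The number of support vectors is $N=\#\{i:\alpha_i>0\}$.

The ridge estimator is $\hat\eta_\tau=Z^T(ZZ^T+\tau I)^{-1}\mathbf 1$. At $\tau=0$ it is $\hat\eta_{\rm LS}$. We let $\tau=\infty$ stand for $\hat\eta_{\rm Avg}=\bar z$.

### 2.3 Classification error

The error of $x\mapsto{\rm sign}(w^Tx)$ is $\mathcal R(w)=Q(M(w))$, where $M(w)=\eta^Tw/\|w\|_\Sigma$ is the *normalized margin*. We write $N(c)$, $M_{\rm SVM}(c)$, $\mathcal R_\tau(c)$, and so on, for values at signal strength $c$.

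### 2.4 Key summary quantities

Put $a=\Sigma^{-1/2}\eta$ and $K_s=s\Sigma(I+s\Sigma)^{-1}$, with $K_\infty=I$. For $\xi\sim\mathcal N(0,1)$ define
$$d_k(s)={\rm tr}\,K_s^k,\qquad S_k(s)=a^TK_s^ka,\qquad \psi_k(t)=\mathbb E(t-\xi)_+^k .$$
The functions $d_k$ and $S_k$ are nondecreasing. Also $\psi_1=\varphi+t\Phi$ and $\psi_2=\Phi+t\psi_1$.

For $q\in(0,1)$, let $t_q=\Phi^{-1}(q)$, let $s_q$ solve $d_1(s_q)=nq$, and put $\delta_q=d_2(s_q)/n\le q$. Set
$$\Psi(t,\delta)=\frac{\Phi(t)^2-\delta\psi_2(t)}{\psi_1(t)^2},\qquad F(q)=\Psi(t_q,\delta_q)-S_2(s_q).\tag{2}$$
By Lemma 4 below, $F$ is strictly decreasing and has a unique zero $q_*$. We put $N_*=nq_*$.

## 3 Number of support vectors

**Theorem 1.** *Let $\Sigma=I$. For all $p\ge n\ge2$, $\eta$ and $k$, the probability $\mathbb P(N(c)\ge k)$ is nonincreasing in $c\ge0$.*

Individual samples can both enter and leave the support as $c$ grows. The theorem holds because, at every value of the count, departures outnumber arrivals in expectation.

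**Theorem 2.** *For all $p\ge n\ge2$, $\Sigma\succ0$ and $\eta$, with probability at least $1-C/n$,*
$$\big|N^{1/4}-N_*^{1/4}\big|\le C\log n .$$
*Moreover, $N_*$ is nonincreasing in each $|\beta_i|$. In particular, for $c'\ge c\ge0$, with probability at least $1-2C/n$,*
$$N(c')^{1/4}\le N(c)^{1/4}+2C\log n .$$

Thus $N/n=q_*+O(n^{-1/4}\log n)$ with high probability, uniformly over all mixtures. Also $N/N_*\to1$ in probability whenever $N_*/\log^4n\to\infty$.

Figure 1 of [24] shows that the fractions of support vectors for different signals nearly fall on one curve after rescaling. We can identify the limiting curve.

**Corollary 1.** *Suppose $n\to\infty$, $n\lambda_1/{\rm tr}\,\Sigma\to0$ and $n\|\eta\|_\Sigma/{\rm tr}\,\Sigma\to\zeta\in(0,\infty)$. Then $N/n\to\Phi(\psi_1^{-1}(1/\zeta))$ in probability.*

The rescaling in [24] has an additional factor $\sqrt{\log(2n)}$, taken from their condition for $N=n$. The limiting fraction does not involve it.

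## 4 Classification error

### 4.1 Isotropic ensemble

Here the intuition is correct for an elementary reason.

**Proposition 1.** *Let $\Sigma=I$ and use the same noise at both signal strengths. For $c'>c>0$, almost surely $M_{\rm SVM}(c')/c'\ge M_{\rm SVM}(c)/c$.*

*Proof.* Write $z_i=c\eta+g_i$. The unit SVM direction $w_c$ maximizes $c\,\eta^Tw+\min_ig_i^Tw$ on the sphere. Adding the optimality inequalities at $c$ and $c'$ gives $\eta^Tw_{c'}\ge\eta^Tw_c$. ∎

### 4.2 Bi-level ensemble

Take $\Sigma={\rm diag}(\lambda_1,1,\dots,1)$ and, for fixed $\kappa>0$,
$$\eta=\sqrt{\lambda_1}\,e_1+\sqrt{\kappa p/n}\,e_2,\qquad n\to\infty,\quad p/n\to\infty,\quad n\lambda_1/p\to\infty.\tag{3}$$
This covariance belongs to the bi-level ensemble of [24]. Unlike the one-sparse signal studied there, ours has a component along the spike.

**Theorem 3.** *Under (3), fix $c>0$. Let $t$ be the unique solution of $\Phi(t)=c\,\psi_1(t)$, and put $q(c)=\Phi(t)$. Then, in probability,*
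$$\frac{N(c)}n\to q(c),\quad M_{\rm SVM}(c)\to c\,(1+\kappa q(c)),\quad M_{\rm LS}(c)\to c\,(1+\kappa),\quad M_{\rm Avg}(c)\to c .$$

The three estimators are therefore related by
$$M_{\rm SVM}=\frac Nn\,M_{\rm LS}+\Big(1-\frac Nn\Big)M_{\rm Avg}+o_P(1).$$
Both margins on the right increase with $c$, but the weight moves to the smaller one. Evaluating the limits at $\kappa=10$ gives:

| $t$ | signal $c$ | fraction of support vectors | $M_{\rm SVM}$ | SVM error |
|---|---|---|---|---|
| $0$ | $0.80$ | $0.5$ | $4.79$ | $8\times10^{-7}$ |
| $-2$ | $2.68$ | $0.023$ | $3.29$ | $5\times10^{-4}$ |

An elevenfold increase in the signal-to-noise ratio multiplies the error by about 600.

### 4.3 Multi-level ensemble

Fix $\rho\in(0,1/2)$ and $D>1$. Put $t=\Phi^{-1}(\rho)<0$, $r^2=|t|\rho/\psi_1(t)$, $J=\lfloor\log n\rfloor$ and $p=2n$. Let $\Sigma$ be diagonal, with three groups of coordinates:

- $\lfloor\rho n\rfloor$ coordinates have mean $0$ and variance $n^{J+1}$.
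- For each integer $j$ with $|j|\le J$, one coordinate has variance $n^{-j}$ and mean $n^{-j/2}a_j$, where $a_j=r\sqrt{D^2-1}\,D^{j-1}$.
- The remaining coordinates have mean $0$ and variance $n^{-J-1}$.

**Theorem 4.** *Fix $c=wD^{1-j}$ with $j\in\mathbb Z$ and $w\in(1/D,1)$. As $n\to\infty$, in probability, $N(c)/n\to\rho$, $\mathcal R_{\rm LS}(c)\to0$ and*
$$\mathcal R_{\rm SVM}(c)\to Q\Big(|t|\Big[w^2+w\sqrt{(D^2-1)(1-w^2)}\Big]\Big).\tag{4}$$

The limit is unchanged when the signal is multiplied by $D$. The bracket tends to $1$ at both ends of the interval and has maximum $(D+1)/2$. In every period, the error therefore falls from $\rho$ to $Q(|t|(D+1)/2)$ and climbs back to $\rho$.

**Corollary 2.** *For every $\epsilon\in(0,1/4)$ there are mixtures with $p=2n$ such that, with probability tending to one,*
$$\mathcal R_{\rm SVM}(1-\epsilon)<\epsilon\qquad\text{and}\qquad\mathcal R_{\rm SVM}(1+\epsilon)>\tfrac12-\epsilon .$$

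*Proof.* At $c=1+\epsilon<D$ we have $w=c/D$, and Cauchy–Schwarz bounds the bracket in (4) by $wD=1+\epsilon$. Choose $\rho$ so that $Q(|t|(1+\epsilon))>1/2-\epsilon$. At $c=w=1-\epsilon$ the bracket diverges as $D\to\infty$, so it remains to take $D$ large. ∎

The mechanism is as follows. Coordinates of smaller scale are more informative here, but they cost more norm. The SVM uses such a coordinate only while the cheaper ones cannot separate the training set. A stronger signal lets the cheaper coordinates just separate it, and the informative coordinate is abandoned.

## 5 On the role of the loss and of regularization

This collapse cannot happen with the square loss.

**Proposition 2.** *Take any sequence of mixtures, any deterministic $\tau_n\in[0,\infty]$ and any $c_n'\ge c_n>0$. If $\mathcal R_{\tau_n}(c_n)\to0$ in probability, then $\mathcal R_{\tau_n}(c'_n)\to0$ in probability.*

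This includes $\tau_n=0$. The collapse in Theorem 4 is thus due to margin maximization, and not merely to fitting the training labels.

## 6 Proofs outline

For Theorem 1, we count the signed changes of the support along the path in $c$. The expected count is an integral whose integrand has a fixed sign when $\Sigma=I$.

For general $\Sigma$ we use Gordon's auxiliary problem [9, 21]. Put $v=\alpha-\mathbf 1/n$. We can write $Z=\mathbf 1\bar z^T+\Pi G\Sigma^{1/2}$ and $\bar z=\Sigma^{1/2}(a+g/\sqrt n)$, with independent standard Gaussian $G$ and $g$. Then (1) is the saddle point, maximal in $u\in\mathbb R^p$ and minimal in $\alpha\in\Delta$, of
$$\mathcal L_0(u,\alpha)=\bar z^Tu-\tfrac12\|u\|^2+v^TG\Sigma^{1/2}u .$$
With further independent standard Gaussian vectors $h\in\mathbb R^p$ and $\xi\in\mathbb R^n$, the auxiliary function is
$$\mathcal L(u,\alpha)=\bar z^Tu-\tfrac12\|u\|^2+\|v\|\,h^T\Sigma^{1/2}u+\|u\|_\Sigma\,\xi^Tv .$$
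Call $(u,\alpha)$ *regular* if $h^T\Sigma^{1/2}u>0>\xi^Tv$ and it satisfies the KKT conditions of $\mathcal L$.

The usual comparison concerns optimal values. Since $N$ is a discontinuous function of the optimizer, we use a version that applies to arbitrary events.

**Lemma 1.** *For every Borel set $E$,*
$$\mathbb P\big(\text{the solution of (1) lies in }E\big)\le\sqrt{8\pi n\;\mathbb P(\mathcal L\text{ has a regular point in }E)} .$$

At a regular point, $\alpha$ is proportional to $(\hat t\mathbf 1-\xi)_+$ for a scalar $\hat t$. We locate $\hat t$ by testing the sign of a scalar quantity at two deterministic thresholds. This proves Theorem 2. It also gives the following lemma, from which the SVM limits in Theorems 3 and 4 follow.

**Lemma 2.** *Suppose $n\to\infty$ and $q_*\to q\in(0,1)$, and put $t=t_q$. With probability tending to one, there is a possibly random $s>0$ such that*
$$\frac{d_1(s)}n=q+o(1),\qquad \psi_1(t)^2S_2(s)+\psi_2(t)\frac{d_2(s)}n=q^2+o(1),$$
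$$M(\hat\eta_{\rm SVM})=(1+o(1))\frac{\psi_1(t)}q\,S_1(s)+o(1).$$

## 7 Discussion

### 7.1 Comparison to the classical leave-one-out bound

The expected error with $n-1$ samples is at most $\mathbb EN/n$ [23]. By Theorem 2, this bound decreases with the signal up to a uniform $o(1)$. Theorem 4 shows how little this implies about the error. There the bound is asymptotically constant, while the error repeatedly falls far below it and returns to it.

### 7.2 Comparison to previous works

**Support vectors.** The results of [1, 5, 11, 15, 18, 24] on support vectors concern the event $N=n$. Theorem 2 describes the count when that event fails, with no condition on the spectrum. It does not sharpen their thresholds for $N=n$.

**Risk bounds.** The SVM bounds of [5, 8, 24] require a large effective rank and a limited signal. For clean labels, Hashimoto, Volgushev and Zwiernik [10] treat nearly orthogonal noise, and also signals that dominate the norm of every noise vector. Our examples satisfy neither condition. Tsigler, Chamon, Frei and Bartlett [22] show that ridge regression approximately whitens the leading eigendirections. Theorem 3 quantifies how the SVM loses this benefit. Nakayama [20] shows that spikes can make the SVM inconsistent at fixed $n$. That max-margin classifiers can prefer cheap, unreliable features is known [19]. We have not found earlier results showing that scaling up the whole mean can increase the error.

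**Precise asymptotics.** In the proportional regime, error formulas are known for the SVM on isotropic mixtures [12], for smooth losses on well-conditioned mixtures [14], and for max-margin classification of centered features [17]. Liu [13] computes the fraction of points on the margin of a soft-margin SVM. Equation (2) has the form that these theories suggest. Our contribution is its uniform finite-sample validity for the count, and its consequences for the dependence on the signal.

**Technique.** Gordon's method has been used to count the active coordinates of the Lasso for well-conditioned designs [7, 16]. The Kac–Rice formula has been applied to empirical risk minimization in [2]. Lemma 1 combines these two tools. We prove it in full, but make no claim of priority for it.

## 8 Future work

We have proved exact stochastic monotonicity of $N(c)$ only for isotropic noise. For general $\Sigma$, we do not know whether the error term in the comparison of Theorem 2 can be removed by passing to stochastic order. It would also be interesting to find the smallest condition number at which the limiting error can increase with the signal, and to treat label noise.

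## Appendix A. Key Technical Lemmas

All lemmas are proved in Appendix D. We use the standard Bernstein, Gaussian concentration and Sudakov–Fernique inequalities [4].

**Lemma 3.** *Uniformly in $t\in\mathbb R$,*
$$\frac\Phi{\psi_1}\asymp\frac{1+t_-}{1+t_+},\qquad \Phi\psi_2\asymp\psi_1^2,\qquad\Phi\psi_4\asymp\psi_2^2,\qquad\psi_2-\psi_1^2\gtrsim\frac{\psi_2}{1+t_+^2},$$
$$\Phi^2-\varphi\psi_1=\Phi\psi_2-\psi_1^2\gtrsim\varphi\psi_1^3/\Phi^2 .$$

**Lemma 4.** *The function $\Psi(\cdot,\delta)$ decreases on $\{t:\Phi(t)\ge\delta\}$. The function $F$ has a unique zero, and for $q_1<q_2$,*
$$F(q_1)-F(q_2)\gtrsim(1-q_1/q_2)^2.\tag{5}$$

For $t>\min_i\xi_i$ define
$$\nu_t=\sum_i(t-\xi_i)_+,\qquad\alpha_t=\frac{(t\mathbf 1-\xi)_+}{\nu_t},\qquad v_t=\alpha_t-\frac{\mathbf 1}n,$$
$$b_t=\|v_t\|,\qquad\omega_t=-\xi^Tv_t,\qquad N_t=\#\{i:\xi_i<t\}.$$

**Lemma 5.** *The following hold almost surely.*

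*(i) The functions $b_t$ and $\omega_t$ are positive and nonincreasing.*

*(ii) There is at most one regular point $(\hat u,\hat\alpha)$. If it exists, then $\hat\alpha=\alpha_{\hat t}$ for some $\hat t$, and $\hat\theta=\Sigma^{1/2}\hat u/\|\hat u\|_\Sigma$ satisfies $h^T\hat\theta=\nu_{\hat t}b_{\hat t}\le\|\xi\|$.*

*(iii) If it exists, then for every $t>\min_i\xi_i$ there are $s>0$ and a unit vector $\theta$ solving*
$$\omega\theta=K_s(a+g/\sqrt n+bh)\tag{6}$$
*with $(b,\omega)=(b_t,\omega_t)$. At $t=\hat t$ we can take $\theta=\hat\theta$. If $N_t\ge2$, then $(\hat t-t)(h^T\theta-\nu_tb_t)\ge0$.*

From now on $L=\log n$, and $C_0$ is a sufficiently large constant. The other constants do not depend on $C_0$.

**Lemma 6.** *Fix $t$ with $m=n\Phi(t)\in[(C_0L)^4,n-1]$, and put $\varepsilon=L/\sqrt m$. Fix $\varepsilon'\ge\varepsilon$ below a small universal constant. With probability $1-O(n^{-3})$,*
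$$\frac{N_t}m,\quad\frac{\nu_t}{n\psi_1},\quad\frac{\omega_t\psi_1}\Phi,\quad\frac{n\|\alpha_t\|^2\psi_1^2}{\psi_2}\quad\text{all equal }1+O(\varepsilon).\tag{7}$$
*On the same event, every solution of (6) with $\|\theta\|=1$ and $|b/b_t-1|,|\omega/\omega_t-1|\le\varepsilon'$ satisfies*
$$\psi_1^2S_2(s)+\psi_2d_2(s)/n=(1+O(\varepsilon'))\Phi^2,\tag{8}$$
$$(\omega/b)\,h^T\theta=h^TK_sh+O(\varepsilon m),\qquad\omega\,a^T\theta=S_1(s)+O(\varepsilon).\tag{9}$$
*Here $\Phi$, $\psi_1$ and $\psi_2$ are evaluated at $t$.*

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

Write $z_i=c\eta+g_i$ and take $2\le k\le n$. The $g_i$ are almost surely affinely independent, so the minimizer in (1) is unique and continuous in $c$.

For a nonempty proper subset $T\subset[n]$, let $\bar g_T$ be the mean of $g_T=(g_i)_{i\in T}$. Let $P_T$ project onto the orthogonal complement of the differences of these vectors. The point of the affine hull of $(z_i)_{i\in T}$ nearest the origin is
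$$u_T(c)=P_T(c\eta+\bar g_T).$$
Denote its barycentric coordinates by $\alpha_T(c)$. The projector $P_T$ has rank at least two and is independent of $\bar g_T$. Hence, almost surely, $u_T(c)\ne0$ for all $c$.

For $i\notin T$ consider the affine function
$$\ell_{T,i}(c)=(g_i-\bar g_T)^Tu_T(c)=z_i^Tu_T(c)-\|u_T(c)\|^2 .$$
By the KKT conditions, the support is $T$ exactly when $\alpha_T(c)>0$ and all $\ell_{T,i}(c)\ge0$. Given $g_T$, these functions are independent, and
$$\mathbb P(\ell_{T,i}(c)>0\mid g_T)=Q(t_T(c)),\qquad t_T(c)=\frac{\bar g_T^Tu_T(c)}{\|u_T(c)\|}.$$
With $x=P_T\bar g_T$ and $y=P_T\eta$, differentiation gives
$$t_T'(c)=c\,\frac{(x^Ty)^2-\|x\|^2\|y\|^2}{\|x+cy\|^3}\le0.\tag{10}$$

Each $\ell_{T,i}$ vanishes at a prescribed $c$ with conditional probability zero. So, almost surely, no two of them with the same $T$ share a root.

Suppose the support at $c_0$ is $T$. By continuity it is locally constant, unless one $\ell_{T,i}$ vanishes at $c_0$. In that case it is $T$ on the side where $\ell_{T,i}>0$, and $T\cup\{i\}$ on the other side. Writing $c_{T,i}$ for the root, we obtain for fixed $0\le c_1<c_2$, almost surely,
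$$1_{N(c_1)\ge k}-1_{N(c_2)\ge k}=\sum_{|T|=k-1}\ \sum_{i\notin T}{\rm sign}(\ell'_{T,i})\,1_{c_1<c_{T,i}<c_2}\,1_{\alpha_T(c_{T,i})>0}\prod_{j\notin T\cup\{i\}}1_{\ell_{T,j}(c_{T,i})>0}.$$

Given $g_T$ and $g_i$, the product has expectation $Q(t_T(c_{T,i}))^{n-k}$. Given $g_T$, consider the signed measure
$$B\mapsto\mathbb E\big[{\rm sign}(\ell'_{T,i})1_{c_{T,i}\in B}\mid g_T\big].$$
It assigns to $(c,c']$ the mass $Q(t_T(c'))-Q(t_T(c))$. Consequently, with $T=[k-1]$,
$$\mathbb P(N(c_1)\ge k)-\mathbb P(N(c_2)\ge k)=k\binom nk\,\mathbb E\int_{c_1}^{c_2}1_{\alpha_T(c)>0}\,Q(t_T)^{n-k}\varphi(t_T)\,(-t_T')\,dc .$$
This is nonnegative by (10). ∎

### B.2 Proof of Theorem 2

The function $F$ depends on $\eta$ only through $S_2(s)=\sum_is^2\lambda_i\beta_i^2/(1+s\lambda_i)^2$. Hence its zero is nonincreasing in each $|\beta_i|$.

For the concentration bound we may assume that $n$ is large. By Lemma 1, it suffices to prove the bound for $N_{\hat t}$ whenever a regular point exists, outside an event of probability $O(n^{-3})$.

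**Testing one threshold.** Fix $t$ as in Lemma 6, take $\varepsilon'=\varepsilon$, and put $q=\Phi(t)$ and $q^\pm=q(1\pm C_1\varepsilon)$. We use $q^+$ only when it is less than one. Since $0\preceq K_s\preceq I$, Bernstein's inequality gives, with probability $1-O(n^{-3})$,
$$h^TK_{s_{q^\pm}}h=nq^\pm+O(\sqrt{mL}).\tag{11}$$
Let $(s,\theta)$ be given by Lemma 5(iii).

Suppose $\hat t>t$. Then (7) and (9) give
$$h^TK_sh\ge\nu_t\omega_t-O(\varepsilon m)=m-O(\varepsilon m).$$
For large $C_1$, (11) forces $s\ge s_{q^-}$. By (8) and $(\Phi/\psi_1)^2\lesssim L$, we get $\Psi(t,\delta_{q^-})-S_2(s_{q^-})\ge-CL\varepsilon$. Since $\delta_{q^-}\le q^-$, Lemma 4 lets us replace $t$ by $t_{q^-}$. Thus
$$\hat t>t\quad\Longrightarrow\quad F(q^-)\ge-CL\varepsilon.\tag{12}$$

Suppose $\hat t<t$. In the same way, $s\le s_{q^+}$ and $\Psi(t,\delta_{q^+})-S_2(s_{q^+})\le CL\varepsilon$. Put $\tilde\delta=\min(\delta_{q^+},q)$, so that $\delta_{q^+}-\tilde\delta\le C_1\varepsilon q$. By Lemmas 3 and 4,
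$$\Psi(t_{q^+},\delta_{q^+})\le\Psi(t_{q^+},\tilde\delta)\le\Psi(t,\tilde\delta)\le\Psi(t,\delta_{q^+})+C\varepsilon .$$
Thus
$$\hat t<t\quad\Longrightarrow\quad F(q^+)\le CL\varepsilon.\tag{13}$$

Put $x=L/m^{1/4}\le1/C_0$. Then $L\varepsilon=x^2$, and $C_1\varepsilon\le C_0x/2$ for large $C_0$.

**Upper bound.** Choose $m^{1/4}=N_*^{1/4}+C_0L$. If $m>n-1$, there is nothing to prove. Otherwise $q_*/q=(1-C_0x)^4\le1-C_0x$, so $1-q_*/q^-\ge C_0x/2$. By (5), $-F(q^-)\gtrsim C_0^2x^2$. For large $C_0$, (12) gives $\hat t\le t$. Then (7) yields $N_{\hat t}^{1/4}\le N_t^{1/4}\le m^{1/4}+CL$.

**Lower bound.** If $N_*^{1/4}\le2C_0L$, there is nothing to prove. Otherwise choose $m^{1/4}=N_*^{1/4}-C_0L$, which is in the range of Lemma 6. Now $q_*/q\ge1+C_0x$, so $q^+<q_*$ and $1-q^+/q_*\ge C_0x/4$. By (5) and (13), $\hat t\ge t$. Hence $N_{\hat t}^{1/4}\ge m^{1/4}-CL$. ∎

### B.3 Proof of Corollary 1

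Fix $q$. The bounds $s\,{\rm tr}\,\Sigma/(1+s\lambda_1)\le d_1(s)\le s\,{\rm tr}\,\Sigma$ give $s_q\lambda_1\to0$ and $s_q\sim nq/{\rm tr}\,\Sigma$. Hence $\delta_q\to0$ and $S_2(s_q)\sim s_q^2\|\eta\|_\Sigma^2\to q^2\zeta^2$. Therefore
$$F(q)\to q^2\big(\psi_1(t_q)^{-2}-\zeta^2\big).$$
Since $F$ is decreasing, $q_*$ converges to the unique point where this limit changes sign. Apply Theorem 2. ∎

## Appendix C. Proofs for Sections 4 and 5

### C.1 Proof of Theorem 3

**SVM.** If $d_1(s)/n\to q\in(0,1)$, then $s\sim nq/p$ and $s\lambda_1\to\infty$. At signal strength $c$ this gives
$$d_2(s)/n\to0,\qquad S_2(s)\to c^2,\qquad S_1(s)\to c^2(1+\kappa q).$$
So $F(q)\to q^2/\psi_1(t_q)^2-c^2$. By Lemma 3, $\Phi/\psi_1$ decreases strictly from $\infty$ to $0$. Hence $q_*\to q(c)$. Theorem 2 and Lemma 2 give the first two limits, because $\psi_1(t)/q(c)=1/c$.

**LS.** The LS direction is $u=Z^T\alpha$, where $\alpha$ minimizes $\|Z^T\alpha\|$ subject only to $\mathbf 1^T\alpha=1$. Put $x=\sqrt n\,\alpha$ and $\Lambda=n\lambda_1/p$. Let $f_1,f_2$ be the first two standardized noise columns, divided by $\sqrt n$. Then
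$$\frac np\|u\|^2=\Lambda(c+f_1^Tx)^2+x^TWx+2c\sqrt{\kappa n/p}\,f_2^Tx+c^2\kappa .$$
Here $pW$ is the Gram matrix formed from noise columns $2,\dots,p$, so $W=I+o_P(1)$ in operator norm.

Comparison with a bounded feasible $x$ satisfying $f_1^Tx=-c$ shows that the minimizer has $\|x\|=O_P(1)$ and $f_1^Tx\to-c$. Stationarity in the direction $\Pi f_1$ then gives $\Lambda(c+f_1^Tx)\to c$. Thus
$$\sqrt{\lambda_1}\,u_1\sim cp/n,\qquad u_2\sim c\sqrt{\kappa p/n},\qquad\sum_{i\ge2}u_i^2=O_P(p/n).$$
It follows that $c\,\eta^Tu\sim c^2(1+\kappa)p/n$ and $\|u\|_\Sigma\sim cp/n$.

**Averaging.** Since $\lambda_1\gg p/n\to\infty$, we have $c\,\eta^T\bar z\sim c^2\lambda_1$ and $\|\bar z\|_\Sigma\sim c\lambda_1$ in probability. ∎

### C.2 Proof of Theorem 4

**SVM.** We have
$$c^2a_j^2=r^2(D^2-1)w^2,\qquad c^2\sum_{i<j}a_i^2\to r^2w^2,\qquad\Psi(t,\rho)=r^2 .$$
For fixed $\chi\in(0,1)$ put $s(\chi)=n^j\chi/(1-\chi)$. On signal coordinate $i$, the eigenvalue of $K_{s(\chi)}$ equals $\chi$ if $i=j$. It tends to $1$ uniformly over $i<j$, and is at most $n^{j-i}\chi/(1-\chi)$ for $i>j$. It tends to $1$ on the first group of coordinates and to $0$ on the third.

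Since $\sum_{i>j}D^{2i}n^{j-i}\to0$, for $k=1,2$ we obtain
$$d_k(s(\chi))/n\to\rho,\qquad S_k(s(\chi))\to r^2w^2\big(1+(D^2-1)\chi^k\big).\tag{14}$$
At $q=d_1(s(\chi))/n$, the value $F(q)$ therefore tends to $r^2[1-w^2-(D^2-1)w^2\chi^2]$. This limit changes sign at
$$\chi_*=\sqrt{\frac{1-w^2}{(D^2-1)w^2}}\in(0,1).$$
So $q_*$ lies between two sequences tending to $\rho$, and Theorem 2 gives $N/n\to\rho$.

Now take $s$ from Lemma 2. The left side of its second equation is increasing in $s$. By (14), for any fixed $\chi_1<\chi_*<\chi_2$ we have $s(\chi_1)<s<s(\chi_2)$ with probability tending to one. Hence $S_1(s)\to r^2w^2(1+(D^2-1)\chi_*)$. Since $r^2\psi_1(t)/\rho=|t|$, this proves (4).

**LS.** Call the first two groups of coordinates the head and the third the tail. Put $\lambda=n^{-J-1}$. The tail has $(2-\rho+o(1))n$ columns. So, with probability tending to one, all $n$ singular values of $Z_{\rm tail}$ are of order $\sqrt{n\lambda}$.

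Put weight $n^{J/2}/(ca_J)$ on signal coordinate $J$. This fits $\mathbf 1$ up to a residual of norm $O_P(\sqrt n/a_J)$, which we fit with the tail. As $a_J\to\infty$, the resulting interpolator shows that $\lambda\|\hat\eta_{\rm LS}\|^2\to0$. The tail of $\hat\eta_{\rm LS}$ thus has vanishing $\Sigma$-norm, and its fitted values have norm $o_P(\sqrt n)$.

Let $G_H$ be the standardized head noise, and let $x$ be the head of $\Sigma^{1/2}\hat\eta_{\rm LS}$. Interpolation gives
$$\big\|(c\,\eta^T\hat\eta_{\rm LS}-1)\mathbf 1+G_Hx\big\|=o_P(\sqrt n).$$
The matrix $[\mathbf 1,G_H]$ has $(\rho+o(1))n$ columns, and its smallest singular value is $\gtrsim\sqrt n$ with probability tending to one. Hence $c\,\eta^T\hat\eta_{\rm LS}\to1$ and $\|\hat\eta_{\rm LS}\|_\Sigma\to0$. ∎

### C.3 Proof of Proposition 2

By the Sherman–Morrison formula, $\hat\eta_\tau$ is a positive multiple of $P\bar z$ with $P=(I+Z^T\Pi Z/\tau)^{-1}$. For $\tau\in\{0,\infty\}$ we take the limit of $P$. This matrix does not depend on $c$ and is independent of $\bar z$. With $\Gamma=\Sigma^{1/2}P\Sigma^{1/2}\succeq0$,
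$$M_\tau(c)=\frac{c^2a^T\Gamma a+c\,a^T\Gamma g/\sqrt n}{\|\Gamma(ca+g/\sqrt n)\|}.$$
Given $\Gamma$, the squared denominator has mean $Y_c^2=c^2\|\Gamma a\|^2+{\rm tr}\,\Gamma^2/n$.

A nonzero, nonnegative quadratic polynomial $f$ of a Gaussian vector satisfies $\mathbb P(f\le\epsilon^2\mathbb Ef)\le C\epsilon$ [6]. With Markov's inequality, this shows that the denominator divided by $Y_c$ is bounded away from $0$ and $\infty$ in probability. The second term of the numerator is $O_P(Y_c)$. So $M_{\tau_n}(c_n)\to\infty$ in probability exactly when $c_n^2a^T\Gamma a/Y_{c_n}$ does. This last quantity is nondecreasing in $c_n$. ∎

## Appendix D. Proof of Lemmas

### D.1 Proof of Lemmas 3 and 4

The identity in Lemma 3 follows from the formulas for $\psi_1$ and $\psi_2$. All the quantities compared are continuous and positive (the differences by strict Cauchy–Schwarz). It therefore suffices to check the two limits. As $t\to-\infty$, we have $\Phi\sim\varphi/|t|$ and $\psi_k\sim k!\,\varphi/|t|^{k+1}$. As $t\to\infty$, we have $\psi_k\sim t^k$, $\psi_2-\psi_1^2\to1$ and $\Phi^2-\varphi\psi_1\to1$. This proves Lemma 3.

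Using $\psi_1'=\Phi$ and $\psi_2'=2\psi_1$, we find
$$\partial_t\Psi=-2(\Phi-\delta)(\Phi^2-\varphi\psi_1)/\psi_1^3 .$$
This proves the first claim of Lemma 4. With Lemma 3 it also gives
$$-F'(q)\gtrsim\frac{q-\delta_q}{q^2}+\frac1q\frac{d\delta_q}{dq},$$
where both terms are nonnegative.

Put $l=q_2-q_1$ and $e=\delta_{q_2}-\delta_{q_1}$. On $[q_1,q_2]$ we have $q-\delta_q\ge q-q_1-e$. Integration yields
$$F(q_1)-F(q_2)\gtrsim\frac{l^2/2-el}{q_2^2}+\frac e{q_2}\ge\frac{l^2}{2q_2^2}.$$

Finally, as $q\to0$ we have $\Psi(t_q,\delta_q)\ge\Psi(t_q,q)=-t_qq/\psi_1(t_q)\to\infty$, while $S_2$ is bounded. As $q\to1$ we have $\Psi(t_q,\delta_q)\to-\lim\delta_q<0$. So $F$ has a zero. ∎

### D.2 Proof of Lemma 5

(i) The $\xi_i$ are almost surely distinct, so $b_t>0$. Away from the $\xi_i$,
$$\frac d{dt}b_t^2=\frac2{\nu_t}\big(1-N_t\|\alpha_t\|^2\big)\le0,$$
and the inequality is strict when $N_t\ge2$. The KKT conditions show that $v_t$ minimizes $\nu_tb_t\|v\|+\xi^Tv$ over $\Delta-\mathbf 1/n$. Thus
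$$\omega_t-\omega_{t'}\ge\nu_tb_t(b_t-b_{t'}).\tag{15}$$
So $\omega_t$ is nonincreasing. Comparison with $v=0$ gives $\omega_t\ge\nu_tb_t^2>0$.

(ii) At a regular point, $\mathcal L(\cdot,\hat\alpha)$ is strictly concave and $\mathcal L(\hat u,\cdot)$ is convex, so the point is a saddle point. Put $A=h^T\hat\theta>0$ and $\nu=A/\|\hat v\|$. The KKT conditions in $\alpha$ say that $\nu\hat\alpha=(\hat t\mathbf 1-\xi)_+$ for some $\hat t$. Hence
$$A=\nu_{\hat t}b_{\hat t}=\|\Pi(\hat t\mathbf 1-\xi)_+\|\le\|\Pi\xi\|,$$
because a 1-Lipschitz map does not increase empirical variance.

Saddle points are interchangeable, so two regular points have the same $\hat u$. Their vectors $v,v'$ both minimize $A\|v\|+\xi^Tv$. They are therefore positive multiples of one unit vector $e$. Stationarity in $u$ reads
$$\hat u-\bar z=\|v\|\,\Sigma^{1/2}\big(h+(\xi^Te)\hat\theta\big),$$
and likewise for $v'$. If $v\ne v'$, both sides vanish, and $h$ is parallel to $\Sigma^{1/2}\bar z$. This has probability zero.

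(iii) Let $u_t$ maximize $\mathcal L(\cdot,\alpha_t)$. Then
$$\mathcal L(u_t,\alpha_t)\ge\mathcal L(\hat u,\alpha_t)\ge\mathcal L(\hat u,\hat\alpha)\ge\mathcal L(u_t,\hat\alpha).$$
Since $\mathcal L(\hat u,\hat\alpha)=\|\hat u\|^2/2>0$, we have $u_t\ne0$. Its stationarity condition is (6), with $s=\omega_t/\|u_t\|_\Sigma$ and $\theta=\Sigma^{1/2}u_t/\|u_t\|_\Sigma$. The two ends of the chain, together with (15), give
$$0\le h^T\theta\,(b_t-b_{\hat t})-(\omega_t-\omega_{\hat t})\le(h^T\theta-\nu_tb_t)(b_t-b_{\hat t}).$$
If $N_t\ge2$, then $b_t-b_{\hat t}$ has the sign of $\hat t-t$. ∎

### D.3 Proof of Lemma 1

We use the Kac–Rice formula [3, Ch. 6] in the following form, which is a consequence of the co-area formula and Sard's theorem. Let $f(x)=f_0(x)+\Lambda(x)X$ on an open set $U\subset\mathbb R^d$. Here $X$ is a standard Gaussian vector, $f_0$ and $\Lambda$ are smooth, and each $\Lambda(x)$ maps onto $\mathbb R^d$. If $p_x$ is the density of $f(x)$, then for measurable $W\ge0$,
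$$\mathbb E\sum_{x:f(x)=0}W(x,X)=\int_Up_x(0)\,\mathbb E\big[W(x,X)\,|\det Df(x)|\ \big|\ f(x)=0\big]dx.\tag{16}$$

Fix a support $T$ of size $j+1$. Let the $j$ rows of $O$ be an orthonormal basis of the vectors supported on $T$ with sum zero. For each of the two problems, apply (16) to $f=(\nabla_u,O\nabla_\alpha)$. The domain consists of the points with $u\ne0$, $v\ne0$ and $\alpha$ in the relative interior of the face $T$. The solution of (1) almost surely has $u\ne0$ and $v\ne0$. Include in $W$ the indicators of $E$ and of the KKT inequalities outside $T$.

We compare the two integrands at a fixed $(u,\alpha)$. Put $\sigma=\|u\|_\Sigma$, $\theta=\Sigma^{1/2}u/\sigma$ and $e=v/\|v\|$. Let $P_\theta$ and $P_e$ project onto the orthogonal complements of $\theta$ and $e$.

**The gradients.** Define
$$(h_\perp,\xi_\perp,\gamma)=\begin{cases}(P_\theta G^Te,\ P_eG\theta,\ e^TG\theta)&\text{for }\mathcal L_0,\\(P_\theta h,\ P_e\xi,\ A-B)&\text{for }\mathcal L,\end{cases}$$
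where $A=h^T\theta$ and $B=-\xi^Te$. In both problems,
$$\nabla_u=\bar z-u+\|v\|\Sigma^{1/2}(h_\perp+\gamma\theta),\qquad\nabla_\alpha=\sigma(\xi_\perp+\gamma e).$$
The KKT conditions are thus the same conditions on $\Omega=(\bar z,h_\perp,\xi_\perp,\gamma)$. The first three components of $\Omega$ have the same law in both problems, and are independent of $\gamma$ or of $(A,B)$, respectively.

In the auxiliary problem, multiply $W$ by $\sqrt{2\pi}(A+B)1_{A,B>0}$. The map $(A,B)\mapsto(\gamma,\zeta)=(A-B,AB)$ is a bijection from $(0,\infty)^2$ to $\mathbb R\times(0,\infty)$, and
$$\sqrt{2\pi}\,(A+B)\varphi(A)\varphi(B)\,dA\,dB=\varphi(\gamma)e^{-\zeta}\,d\gamma\,d\zeta .$$
After this weighting, $\Omega$ has the same density in both problems, and $\zeta$ is an independent standard exponential variable. It remains to compare the expected determinants at a fixed $\Omega$ with $f=0$.

Put $V=\Sigma^{1/2}P_\theta\Sigma^{1/2}$ and $y=\Sigma^{1/2}h_\perp$. Define coefficients by
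$$\det(I+sV)=\sum_lE_ls^l,\qquad y^T{\rm adj}(I+sV)\,y=\sum_lH_ls^l .$$
Diagonalizing $V$ shows that they are nonnegative. For $j\ge1$, rotate the rows of $O$ so that $Oe=\sqrt\chi\,e_1$ with $\chi\in[0,1]$.

**The original determinant.** Its absolute value is the Gram determinant of the rows of $OG\Sigma^{1/2}$. Since $OG\theta=0$,
$$OG=(Oe)h_\perp^T+OP_eGP_\theta,$$
and the last term is independent of $\Omega$. The rows are therefore distributed as
$$\sqrt\chi\,y+\sqrt{1-\chi}\,X_1,\quad X_2,\ \dots,\ X_j,$$
with independent $X_i\sim\mathcal N(0,V)$. By Cauchy–Binet in an eigenbasis of $V$, the expected determinant is
$$(1-\chi)\,j!\,E_j+\chi\,(j-1)!\,H_{j-1}.\tag{17}$$

**The auxiliary determinant.** Put $s=B\|v\|/\sigma>0$. Using $O(\xi+Ae)=0$, the Hessian on the face is
$$\begin{pmatrix}-(I+sV)&\sqrt\chi\,ye_1^T\\\sqrt\chi\,e_1y^T&(\zeta/s)(I_j-\chi e_1e_1^T)\end{pmatrix}.$$
By the Schur complement formula, the absolute value of its determinant is
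$$(1-\chi)(\zeta/s)^j\sum_lE_ls^l+\chi(\zeta/s)^{j-1}\sum_lH_ls^l\ \ge\ (1-\chi)\zeta^jE_j+\chi\zeta^{j-1}H_{j-1}.$$
Integrating the right side against $e^{-\zeta}d\zeta$ gives exactly (17). If $j=0$, the two determinants are $1$ and $\det(I+sV)\ge1$.

**Conclusion.** Summing over $T$, the probability that the solution of (1) lies in $E$ is at most
$$\mathbb E\sum_{\text{regular points in }E}\sqrt{2\pi}\,(A+B).$$
By Lemma 5(ii), the sum has at most one term, and $A+B\le2\|\xi\|$. Cauchy–Schwarz finishes the proof. ∎

### D.4 Proof of Lemma 6

Each probabilistic bound below fails with probability $O(n^{-3})$. The assumptions give $|t|\le\sqrt{2L}$ and $\varepsilon\le1/(C_0^2L)$.

**The vector $\xi$.** With $X_i=(t-\xi_i)_+$, consider
$$1_{X_i>0},\qquad X_i\Phi/\psi_1,\qquad X_i^2\Phi/\psi_2,\qquad-\xi_iX_i .$$
Each has mean $\Phi$, the last by Gaussian integration by parts. By Lemma 3, each has second moment $O(L\Phi)$, and each is $O(L^2)$ on $\{|\xi_i|\le C\sqrt L\}$. For large $C$, truncating to this event changes the means by $O(n^{-2})$, and changes some summand with probability $O(n^{-3})$.

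Bernstein's inequality shows that each of the four sums is $m+O(L\sqrt m+L^3)=m(1+O(\varepsilon))$. Moreover,
$$\nu_t\omega_t=-\sum_i\xi_iX_i+\bar\xi\nu_t,\qquad|\bar\xi|\nu_t\lesssim\sqrt{L/n}\cdot m\sqrt L\le\varepsilon m .$$
This proves (7).

Since $b_t^2=\|\alpha_t\|^2-1/n$, Lemma 3 and $\varepsilon\le1/(C_0^2L)$ give $b_t^2\gtrsim1/(m(1+t_+^2))$. Consequently
$$\|\alpha_t\|\asymp m^{-1/2},\qquad L^{-1/2}\lesssim\omega_t\lesssim L^{1/2},\qquad\omega_t/b_t\lesssim\sqrt{mL}.\tag{18}$$

**Proof of (8).** Condition on $\xi$. Put $a'=a+g/\sqrt n$ and
$$Y(s)^2=\mathbb E\|K_s(a'+b_th)\|^2=S_2(s)+\|\alpha_t\|^2d_2(s).$$
Let $s^\pm\in[0,\infty]$ be the largest values of $s$ with $Y(s)\le(1\pm C_2\varepsilon')\omega_t$. We may assume $C_2\varepsilon'\le1/2$.

At these two points, Gaussian concentration and (18) give
$$\|K_s(a'+b_th)\|=Y(s)+O(\|\alpha_t\|\sqrt L)=Y(s)+O(\varepsilon\omega_t),$$
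and also $\|K_sa'\|+b_t\|K_sh\|\lesssim\omega_t$. Hence $\|K_s(a'+bh)\|=Y(s)+O(\varepsilon'\omega_t)$ at $s^\pm$, for all admissible $b$.

The norm $\|K_s(a'+bh)\|$ is nondecreasing in $s$, and equals $\omega$ at a solution of (6). For large $C_2$, every solution therefore has $s^-<s<s^+$. So $Y(s)=(1+O(\varepsilon'))\omega_t$, and (7) gives (8).

**Proof of (9).** For $s\le s'$ we have $(K_{s'}-K_s)^2\preceq K_{s'}^2-K_s^2$. For fixed $x$, the increments of $h^TK_sx$ are thus dominated in $L^2$ by those of Brownian motion at the times $\|K_sx\|^2$. The Sudakov–Fernique inequality and Gaussian concentration give
$$\sup_{s\le s^+}|h^TK_sx|\lesssim\|K_{s^+}x\|\sqrt L .$$
Apply this with $x=a'$, conditionally on $g$. Apply it also with $x=a$, to both $h$ and $g$. All three suprema are $O(\omega_t\sqrt L)$. Taking inner products of (6) with $h/b$ and with $a$, and using (18), gives (9). ∎

### D.5 Proof of Lemma 2

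Suppose a regular point exists, and exclude events of probability $O(n^{-3})$. Appendix B.2 places $\hat t$ between two deterministic thresholds, both tending to $t$. By (7) and the monotonicity of $\nu$, $\omega$ and $b$,
$$\frac{\nu_{\hat t}}n=\psi_1(t)+o(1),\qquad\omega_{\hat t}=\frac q{\psi_1(t)}+o(1),\qquad nb_{\hat t}^2=\frac{\psi_2(t)}{\psi_1(t)^2}-1+o(1).$$
The same estimates hold at the two thresholds.

Lemma 6, used at either threshold with a suitable $\varepsilon'\to0$, therefore applies to the solution $(s,\hat\theta)$ of (6) at $\hat t$. Equation (8) is the second assertion. Since $M(\hat u)=a^T\hat\theta$, equation (9) gives the third.

Since $h^T\hat\theta=\nu_{\hat t}b_{\hat t}$, equation (9) also gives $h^TK_sh=nq+o(n)$. Apply (11) at two deterministic levels that tend to $q$ sufficiently slowly, one from each side. This yields $d_1(s)=nq+o(n)$.

All the $o(\cdot)$ terms are bounded by deterministic sequences, so the existence of such an $s$ is a property of $\hat u$ alone. Lemma 1 transfers it to the SVM. ∎
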